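# Meta-Learning Hypothesis Spaces from Adaptive Logs: A Limit That No Number of Tasks Removes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit and control algorithms need a kernel to build confidence sets, and the logs of earlier tasks are the natural data from which to learn it. Such logs are collected adaptively. We show that this creates a resolution limit that no number of tasks removes, and we determine it up to constant factors. For any countable dictionary of kernels and any logging policy, the hypothesis space is recoverable once the misfit of the wrong candidates exceeds a constant multiple of the information gain of *one* task. At a smaller constant multiple, the logs can be *exactly independent* of the true kernel. We prove this for additive Matérn dictionaries and for a dictionary built from any given kernel. Exact independence also occurs with well-conditioned designs and in the logs of UCB. For centered Gaussian linear tasks, we characterize all pairs of kernels that a full-rank adaptive design can confuse. Finally, re-measuring two logged inputs per task removes the limit for every policy.

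## 1. Introduction

Optimistic and safe algorithms for sequential decision-making assume that the unknown function lies in a known Reproducing Kernel Hilbert Space (RKHS). If the space is too small, their confidence sets are invalid. If it is too large, they explore too much. Kassraie, Rothfuss and Krause (2022) proposed to select the space from a dictionary, using $m$ earlier tasks with $n$ observations each. Their proposal has two aims: the meta-data may come from any policy, and the learned confidence sets should approach those of an oracle as $m$ grows.

We show that these aims are incompatible. One might expect otherwise, since the sampling policy cancels from likelihood ratios, and any evidence in a single log is amplified by pooling. However, an adaptive policy can keep the likelihood ratio between two task distributions at exactly one. It can do so while visiting inputs on which only one of the two hypothesis spaces fits the task.

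Three observations suffice to see how. Let $e,\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent $\mathcal N(0,\tau^2)$ variables, and compare

$$
\begin{aligned}
\text{plain:}\quad& y_1=e+\varepsilon_1, && y_2=e+\varepsilon_2, && y_3=e+\varepsilon_3,\\
\text{reflected:}\quad& y_1=e+\varepsilon_1, && y_2=(y_1-e)+\varepsilon_2, && y_3=(e+\Delta)+\varepsilon_3,
\end{aligned}
\tag{1}
$$

where $\Delta=(2y_2-y_1)/3$. The signal is constant in the first experiment and moves by the order of the noise in the second. Yet $(y_1,y_2,y_3)$ has the same law in both. Our main construction repeats this identity as often as the information gain of the kernel permits.

**Contributions.**

- We determine the minimax threshold for recovering the hypothesis space from adaptive logs. Beyond logarithmically many tasks, its order does not depend on $m$ (Theorems 4.1 and 4.2, Corollary 4.3). The base kernels may be infinite-dimensional.
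- We show that exact non-identifiability arises under a minimum-variance regulator with a well-conditioned design, and under UCB (Propositions 4.4 and 4.5).
- We characterize which pairs of Gaussian linear task distributions can be confused (Theorem 4.6).
- We show that such logs can leave a downstream learner with linear regret, and that two fresh measurements per task restore the oracle's confidence sets (Section 5).

## 2. Related Work

Kassraie et al. (2022) reduce kernel meta-learning to the group Lasso, and Schur et al. (2023) extend the approach to lifelong optimization with forced exploration. Both use finite-dimensional kernels, a beta-min condition and an eigenvalue condition. The noise bound of Kassraie et al. follows Lounici et al. (2011) and treats the design as fixed.

Kassraie et al. describe their error $\epsilon(n,m)$ as $O(1/\sqrt{mn})$, which regards the restricted eigenvalue $\kappa$ as a constant. Their normalization forces $\kappa^2\le1/m$, and their beta-min constant satisfies $c_1\le B\sqrt m$. The ratio $\epsilon(n,m)/c_1$ that governs their guarantee is therefore at least $32\sigma/(B\sqrt n)$ for every $m$. We show that, with adaptive logs, every method has a floor that is independent of $m$.

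With non-adaptive designs, many short tasks do reveal a shared support or covariance (Yao et al., 2005; Ramesh et al., 2021). Wang et al. (2018) use an estimated covariance for Bayesian optimization. Adusumilli, Gu and Tao (2026) show that likelihood-based empirical Bayes recovers a distribution of treatment effects from adaptive experiments without knowing the sampling rules. Our results show that this conclusion does not extend to general linear or kernel designs.

Closest in technique are the lower bounds for a single adaptive dataset by Khamaru et al. (2021), Lattimore (2023), and Hu and Simchi-Levi (2026); see also Lin et al. (2023). They show that adaptivity inflates the estimation error or the confidence width by a dimension or information-gain factor. We borrow from them the device of steering a linear coordinate with past observations. A large error on one dataset still allows recovery from many datasets. To exclude this, we need equality of laws.

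Non-identifiability under feedback is classical in control (Gustavsson et al., 1977; Borkar and Varaiya, 1979). There, the competing models agree on the visited inputs, whereas here they disagree. Proposition 4.4 transmits only the current estimation error, as in the feedback code of Schalkwijk and Kailath (1966). Our counting lemma is related to the comparison of eluder dimension and information gain by Huang et al. (2021). Ma and Scarlett (2026) prove a regret lower bound in terms of information gain for general known kernels.

Our upper bounds use standard tools: the method of mixtures (Abbasi-Yadkori et al., 2011), penalized model selection (Barron et al., 1999) and robust mean estimation (Catoni, 2012).

## 3. Problem Statement

Let $k_1,k_2,\dots$ be nonzero continuous kernels on a compact metric space $\mathcal X$, with $k_j(x,x)\le1$. For a finite index set $J$, let $\mathcal H_J$ and $\|\cdot\|_J$ be the RKHS and norm of $k_J=\sum_{j\in J}k_j$. The candidates form a countable family $\mathcal J$ of nonempty finite sets, with weights $\pi_J>0$ that sum to at most one.

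For an unknown $J^*\in\mathcal J$, the tasks $f_1,\dots,f_m\in\mathcal H_{J^*}$ satisfy

$$
\frac1m\sum_{s=1}^m\|f_s\|_{J^*}^2\le B^2. \tag{2}
$$

This includes the model of Kassraie et al., because a kernel $\sum_{j\in J^*}\eta_jk_j$ with $0<\eta_j\le1$ has the same RKHS and a norm at least as large. The *log* of task $s$ consists of the pairs $(x_{s,i},y_{s,i})_{i\le n}$, where

$$
y_{s,i}=f_s(x_{s,i})+\varepsilon_{s,i}.
$$

Each input may depend on all earlier observations and on external randomness. Given the past and the input, the noise is zero-mean and $\sigma$-sub-Gaussian.

**Assumptions.** A candidate can be rejected only if it fails to fit the tasks on the logged inputs. Write $\|g\|_s^2=\sum_{i\le n}g(x_{s,i})^2$ and define the *misfit*

$$
\rho(J)=\inf\Big\{\frac1m\sum_s\|f_s-g_s\|_s^2\ :\ \frac1m\sum_s\|g_s\|_J^2\le4B^2\Big\}.
$$

The meta-data is *$\rho$-separated* if $\rho(J)\ge\rho$ for every candidate $J\not\supseteq J^*$. A beta-min condition and a restricted eigenvalue condition at twice the candidates' size imply separation, with $\rho=n\kappa^2c_1^2$ in the notation of Kassraie et al. Our lower bounds hold even if each $g_s$ may be any function of the variables on which $k_J$ depends.

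**Information gain.** With $\mathbf K$ the Gram matrix of $x_1,\dots,x_n$, let

$$
\gamma_n(k;\lambda)=\max_{x_1,\dots,x_n}\log\det(I+\mathbf K/\lambda),\qquad
\Gamma_n(k)=\min_{\lambda>0}\Big\{\frac{\lambda B^2}{\sigma^2}+\gamma_n(k;\lambda)\Big\}.
$$

Thus $\Gamma_n$ is the information gain at the best regularization. For a kernel of rank $d$, it is $O(d\log(2+nB^2/\sigma^2))$.

**Coordinate dictionaries.** Given a kernel $k_0$ on $\mathcal X_0$, its *coordinate dictionary* on $\mathcal X=\mathcal X_0^p$ is $k_j(x,x')=k_0(x_j,x_j')$. The candidates are the singletons, so the learner must find the one coordinate $j^*$ on which the tasks depend.

Let $P_j$ be a task distribution on $\mathcal H_{\{j\}}$ for each $j$. Consider a policy that sees only the current log and its own random numbers. We say that it *hides* $j^*$ if the law of the log under $f\sim P_j$ does not depend on $j$. If the tasks are drawn independently from $P_{j^*}$, the law of the entire meta-data is then the same for all $j^*$, for every $m$. Knowing the policy, the noise law and $P_1,\dots,P_p$ does not help.

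## 4. Meta-learning the Hypothesis Space from Adaptive Logs

We begin with what can be recovered. Let $\mathrm{RSS}(J)$ be the infimum of $\sum_{s,i}(y_{s,i}-g_s(x_{s,i}))^2$ subject to $\sum_s\|g_s\|_J^2\le mB^2$. Put $L_J=\log(1/(\pi_J\delta))$ and select

$$
\hat J\in\arg\min_{J\in\mathcal J}\ \mathrm{RSS}(J)+2\,\mathrm{pen}(J),\qquad
\mathrm{pen}(J)=2m\sigma^2\Gamma_n(k_J)+4\sigma^2L_J .
$$

**Theorem 4.1 (Recovery under any policy).** *With probability at least $1-\delta$,*

$$
\rho(\hat J)\le8\sigma^2\Big(\Gamma_n(k_{J^*})+\frac{2L_{J^*}}m\Big),\qquad
\Gamma_n(k_{\hat J})\le2\Gamma_n(k_{J^*})+\frac{4L_{J^*}}m .
$$

*On this event, $\hat J\supseteq J^*$ whenever the separation exceeds the first bound.*

More tasks reduce the cost of searching the dictionary, but leave the information gain untouched. Our main theorem shows that this term is necessary.

For a continuous kernel $k$ on a compact space $\mathcal Z$ with $\max_zk(z,z)=1$, define its *lift* to $\mathcal Z\times[-1,1]^2$ by

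$$
k^+\big((z,u,w),(z',u',w')\big)=\tfrac12\big(uu'k(z,z')+ww'\big).
$$

Its RKHS consists of the functions $ug(z)+\beta w$ with $g\in\mathcal H_k$ and $\beta\in\mathbb R$.

**Theorem 4.2 (Exact non-identifiability).** *Consider the coordinate dictionary of $k_0$, with $p\ge2$ and i.i.d. $\mathcal N(0,\sigma^2)$ noise. Let $\Gamma=\Gamma_n(k_0)$, and suppose that either*

*(a) $k_0=k^+$ for any kernel $k$ as above, and $C\le\Gamma\le n$; or*

*(b) $k_0$ is a Matérn-$\nu$ kernel on $[0,1]^d$, and $n\ge C$.*

*Then there are task distributions $P_1,\dots,P_p$ and a policy that hides $j^*$, with the following property. For every $j^*$ and every $m\ge1$, with probability at least $1-pe^{-cm\Gamma}$, the tasks satisfy (2) and the meta-data is $c\sigma^2\Gamma$-separated.*

*The constants $c,C>0$ are absolute in (a), and depend only on $k_0,B,\sigma$ in (b).*

To state the resulting threshold, call a level $\rho$ *achievable* if some estimator $\hat j$ satisfies

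$$
\mathbb P\big(\text{the meta-data is $\rho$-separated and }\hat j\ne j^*\big)\le\tfrac14
$$

for all $j^*$, all tasks obeying (2), all policies and all $\sigma$-sub-Gaussian noise. Let $\rho^*(n,m)$ be the infimum of the achievable levels.

**Corollary 4.3 (Minimax threshold).** *In both cases of Theorem 4.2, there is a constant $C'$ such that, uniformly over $m\ge\max\{1,C'\log(p)/\Gamma\}$,*

$$
\rho^*(n,m)\asymp\sigma^2\,\Gamma_n(k_0).
$$

*For the Matérn dictionary, $\rho^*(n,m)\asymp n^{d/(2\nu+2d)}$.*

In particular, when $\Gamma\ge C'\log p$, arbitrarily many tasks improve on a single task by at most a constant factor. The proofs are in Appendices A.1–A.4.

**Well-conditioned Designs Do Not Help.** One might suspect that a hiding policy must explore poorly. The next instance has finite-dimensional features, bounded tasks and a deterministic policy.

**Proposition 4.4.** *Let $p=2$, $n=3K$, and let $k_0$ be the lift of the identity kernel on $[K]$. Let the noise be i.i.d. uniform on $[-1,1]$. There are task distributions with $2K\le\|f\|^2_{\{j^*\}}\le4K$ and a deterministic policy that hides $j^*$, such that each log satisfies*

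$$
cI\preceq\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\preceq CI
$$

*with probability at least $1-Ce^{-cK}$. Here $\phi(x)\in\mathbb R^{2K+2}$ stacks the features of both base kernels, and $c,C>0$ are absolute.*

For $m\le e^{cK/2}$, the beta-min and restricted eigenvalue conditions of Kassraie et al. therefore hold with high probability, with constants of the largest possible order. For larger $m$, an exponentially small fraction of the logs may be ill-conditioned. Discarding those logs cannot reveal $j^*$.

The policy is also a natural one. Under either hypothesis, it chooses $w$ to minimize the conditional expectation of $y^2$, so it is a minimum-variance regulator.

**The Logs of UCB.** Let $k_0$ be the identity kernel on $[K]$. Each task is then a $K$-armed bandit in one unknown coordinate. In every coordinate, give each arm the index

$$
\text{empirical mean}+\sqrt{\beta/\text{number of pulls}},
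$$

or $+\infty$ if it has not been pulled. In every coordinate, play an arm of largest index. Break ties by fewest pulls, and then uniformly and independently at random. On the true coordinate, this is exactly UCB as run by an oracle.

**Proposition 4.5.** *Let $K\ge8$, $n\ge2K$ and $\beta\ge200$. Let the arm means and the noise variables be independent uniform signs. Then this policy hides $j^*$, and the meta-data is $K/4$-separated with probability at least $1-pe^{-m/128}$.*

Here $B^2=K$, $\sigma=1$ and $\Gamma\le K+K\log(1+n/K)$. Thus UCB attains the limit up to a logarithmic factor.

**Which Kernels Can Be Confused?** Let $f(x)=\theta^\top x$ on the unit ball of $\mathbb R^d$, with i.i.d. $\mathcal N(0,\sigma^2)$ noise. The prior $\theta\sim\mathcal N(0,\Sigma)$ corresponds to the kernel $x^\top\Sigma x'$. Any non-adaptive design that spans $\mathbb R^d$ identifies $\Sigma$.

Call two distinct positive semidefinite matrices *confusable* if, for some $n$ and some policy, the inputs span $\mathbb R^d$ almost surely and the log has the same law under both priors.

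**Theorem 4.6.** *The matrices $\Sigma_0$ and $\Sigma_1$ are confusable if and only if $\Sigma_1-\Sigma_0$ has at least two positive and at least two negative eigenvalues. In that case, $n=d+1$ suffices.*

The condition is open, so confusion does not depend on a special symmetry. For example, two weightings of the kernels $x_jx_j'$ are confusable as soon as two weights increase and two decrease.

## 5. Sequential Decision-making with Adaptive Meta-data

We now turn to the downstream learner. In Theorem 4.2(a), let $x^{(l)}$ be an input with all $u$-components zero, $w_l=1$, and all other $w$-components zero.

**Corollary 5.1 (The cost of hiding).** *Draw $j^*$ uniformly in the instance of Theorem 4.2(a). The following hold for every $m$.*

1. *If a set $\hat J$ computed from the meta-data contains $j^*$ with probability at least $1-\delta$, then $\mathbb E|\hat J|\ge(1-\delta)p$.*
2. *On a new task from $P_{j^*}$ with actions $x^{(1)},\dots,x^{(p)}$, every algorithm with access to the meta-data has expected regret at least $BT/4$ for $T\le p/2$.*

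The true kernel has rank one on these actions, so GP-UCB with that kernel has regret $\tilde O(\sqrt T)$ (Chowdhury and Gopalan, 2017).

**Removing the Limit.** The logged inputs do separate the candidates. The obstacle is their dependence on the logged noise, and very little fresh noise overcomes it.

After collecting the logs, draw independent uniform indices $I_s,I_s'\in[n]$ for each task. Measure $f_s$ again at $x_{s,I_s}$ and $x_{s,I_s'}$, with independent zero-mean noise of variance at most $\sigma^2$. Call the results $Y_s,Y_s'$. This requires no new inputs and no knowledge of the policy.

**Theorem 5.2 (Two re-measurements per task).** *Suppose that $|\mathcal J|=M<\infty$ and $|f_s|\le F$ for all $s$. Let $R\le n$ bound the rank of every $n\times n$ Gram matrix of every candidate. There is an estimator such that, under any logging policy, with probability at least $1-\delta$,*

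$$
\rho(\hat J)\le3n(F^2+\sigma^2)\sqrt{\frac{2R\log(2M/\delta)}m}.
$$

This bound tends to zero with $m$ at fixed $n$. Any fixed separation therefore suffices once there are enough tasks.

**Corollary 5.3 (Any-time confidence bounds).** *Let $\hat J$ come from Theorem 4.1 or 5.2, and let $f$ be any new task with $\|f\|_{J^*}\le B$. Let $\hat\mu_t,\hat\sigma_t$ be the GP posterior mean and standard deviation for $k_{\hat J}$ with unit regularization. Outside an event of probability $2\delta$, if the separation exceeds the corresponding bound on $\rho(\hat J)$, then*

$$
|\hat\mu_t(x)-f(x)|\le\hat\sigma_t(x)\Big(B+\sigma\sqrt{\gamma_t(k_{\hat J};1)+2\log(1/\delta)}\Big)\quad\text{for all }t,x.
$$

*If all candidates have the same size, these are exactly the bounds of the oracle that knows $J^*$.*

## 6. Conclusion

Adaptive logs reveal a hypothesis space down to the information gain of a single task, and in the worst case no further. A guarantee that improves indefinitely with the number of tasks must therefore restrict the model or the logging policy, or use additional measurements. Two per task are enough.

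Our lower bounds are worst-case over policies and concern specific dictionaries, so they do not say that every bandit log is uninformative. Proposition 4.4 does not cover the regime in which $m$ exceeds $e^{cK}$ and every log is promised to be well-conditioned. Our estimators enumerate the candidates, and we make no claim about efficient search over exponentially many supports.

## A. Proof of Statements in Section 4

We use two elementary facts. The first is the Chernoff bound $\mathbb P(\chi_q^2>t)\le2^{q/2}e^{-t/4}$. The second is that $\log\det(I+A+A')\le\log\det(I+A)+\log\det(I+A')$ for $A,A'\succeq0$. We refer to the hypothesis $f\sim P_j$ as *world $j$*.

### A.1 Proof of Theorem 4.1

Fix $J$ and let $\lambda$ attain $\Gamma_n(k_J)$. For functions $g=(g_s)$, let $h\in\mathbb R^{mn}$ have entries $(g_s-f_s)(x_{s,i})$. For fixed $g$, these entries are predictable, so

$$
M(g)=\exp\Big(\frac{\langle\varepsilon,h\rangle}{2\sigma^2}-\frac{\|h\|^2}{8\sigma^2}\Big)
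$$

has expectation at most one.

Average $M(g)$ over independent Gaussian processes $g_s\sim\mathrm{GP}(0,4\sigma^2k_J/\lambda)$. These have jointly measurable versions because $k_J$ is continuous. Given the logs, the average is a finite-dimensional Gaussian integral, equal to

$$
\prod_s\det(I+\mathbf K_{s,J}/\lambda)^{-1/2}\ \sup_{g\in\mathcal H_J^m}M(g)\exp\Big(-\frac{\lambda}{8\sigma^2}\sum_s\|g_s\|_J^2\Big),
$$

where $\mathbf K_{s,J}$ is the Gram matrix of $k_J$ on log $s$. By Markov's inequality and a union bound, with probability at least $1-\delta$ this is at most $e^{L_J}$ for every $J$.

On that event, every $g$ with $\sum_s\|g_s\|_J^2\le mB^2$ satisfies

$$
2\langle\varepsilon,h\rangle-\tfrac12\|h\|^2\le\tfrac12m\lambda B^2+2m\sigma^2\gamma_n(k_J;\lambda)+4\sigma^2L_J\le\mathrm{pen}(J).
$$

The residual sum of squares of $g$ is $\|\varepsilon\|^2-2\langle\varepsilon,h\rangle+\|h\|^2$, and $\|h\|^2\ge m\rho(J)$. Hence

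$$
\mathrm{RSS}(J)\ge\|\varepsilon\|^2+\tfrac m2\rho(J)-\mathrm{pen}(J).
$$

By (2), $\mathrm{RSS}(J^*)\le\|\varepsilon\|^2$. The minimizer $\hat J$ exists because only finitely many $L_J$ lie below any given level. Comparing it with $J^*$ gives

$$
\tfrac m2\rho(\hat J)+\mathrm{pen}(\hat J)\le2\,\mathrm{pen}(J^*),
$$

which implies both bounds. ∎

### A.2 Proof of Theorem 4.2(a)

**Lemma A.1 (Reflection).** *In both experiments of (1), $(y_1,y_2,y_3)\sim\mathcal N(0,\tau^2(I+\mathbf 1\mathbf 1^\top))$. Consequently,*

$$
\xi_1=\frac{y_1}{\sqrt2\,\tau},\qquad
\xi_2=\frac{\Delta}{\sqrt{2/3}\,\tau},\qquad
\xi_3=\frac{y_3-(y_1+y_2)/3}{\sqrt{4/3}\,\tau}
$$

*are independent standard normal variables.*

*Proof.* The plain case is immediate. In the reflected case,

$$
y_1=e+\varepsilon_1,\qquad y_2=\varepsilon_1+\varepsilon_2,\qquad y_3=\tfrac13(2e+\varepsilon_1+2\varepsilon_2)+\varepsilon_3 .
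$$

Each variance is $2\tau^2$ and each covariance is $\tau^2$. The $\xi_i$ are the Gram–Schmidt orthonormalization of the $y_i$. ∎

We next count how many copies of this experiment fit into $n$ rounds. By continuity, there is $\lambda>0$ with

$$
\lambda B^2/\sigma^2=432\,\gamma,\qquad\gamma:=\gamma_n(k;\lambda).
$$

Let $\varphi(z)=k(\cdot,z)$ and let $V_1$ be the identity on $\mathcal H_k$. Define recursively

$$
v_t=\max_z\langle\varphi(z),V_t^{-1}\varphi(z)\rangle,\qquad
V_{t+1}=V_t+\frac3{v_t}\varphi(z_t)\otimes\varphi(z_t),
$$

where $z_t$ attains the maximum. The $v_t$ are positive, nonincreasing and at most one. Put

$$
r_t=\lceil\lambda/v_t\rceil,\qquad a_t=\sqrt{\lambda/(r_tv_t)}\le1,
$$

and let $N$ be the largest integer with $3\sum_{t\le N}r_t\le n$.

**Lemma A.2.** *We have $N\le\gamma$, $\ N+1\ge\min\{n,\gamma\}/8$, and $\Gamma\le866\gamma$.*

*Proof.* Each update multiplies the determinant by four, so $\det V_{N+1}=4^N$. Since $r_t/\lambda\ge1/v_t$, the design that repeats each $z_t$ exactly $3r_t$ times shows that $N\log4\le\gamma$.

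For any $n$ points $z_i'$, let $W=\lambda^{-1}\sum_i\varphi(z_i')\otimes\varphi(z_i')$. Then

$$
\log\det(I+W)\le\log\det V_{N+1}+\operatorname{tr}(V_{N+1}^{-1}W)\le N\log4+nv_{N+1}/\lambda .
$$

Maximality of $N$ gives $n<3(N+1)(1+\lambda/v_{N+1})$. If $\lambda\le v_{N+1}$, then $n<6(N+1)$. Otherwise $nv_{N+1}/\lambda<6(N+1)$, and so $\gamma\le8(N+1)$.

Finally, subadditivity and $|u|,|w|\le1$ give $\gamma_n(k^+;\lambda)\le\gamma+\log(1+n/\lambda)$. This is at most $2\gamma$ because $\max_zk(z,z)=1$. Evaluating the definition of $\Gamma$ at $\lambda$ gives the last claim. ∎

Since $C\le\Gamma\le n$, we may assume that $N\ge21$ and $N\ge c\Gamma$.

**The tasks.** Let $\omega^2=\sigma^2/\lambda$, so that $\omega^2\le B^2/(432N)$. Let $g$ be $\omega$ times a standard Gaussian vector in $\operatorname{span}\{\varphi(z_1),\dots,\varphi(z_N)\}$. Writing the $j$-th coordinate of $x$ as $(z,u,w)$, let $P_j$ be the law of

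$$
f(x)=u\,g(z)+\tfrac B2w .
$$

Then $\|f\|_{\{j\}}^2\le2\|g\|_k^2+B^2/2$. Hence (2) fails with probability at most $\mathbb P(\chi^2_{mN}>108mN)\le e^{-mN}$.

**The policy.** For now, allow $w\in\mathbb R$. Draw independent uniform signs $\zeta_{t,l}$ for $t\le N$ and $l\le p$. Stage $t$ consists of three batches, each of which repeats one input $r_t$ times. Denote the batch means by $\bar y_1,\bar y_2,\bar y_3$, and put $\Delta=(2\bar y_2-\bar y_1)/3$.

At the start of the stage, compute for every $l$ the posterior mean $b_l$ of $a_tg(z_t)$ in world $l$. All coordinates use $z=z_t$. Coordinate $l$ sets $(u,\frac B2w)$ as follows.

| | Batch 1 | Batch 2 | Batch 3 |
|---|---|---|---|
| $\zeta_{t,l}=+1$ | $(a_t,\,-b_l)$ | $(a_t,\,-b_l)$ | $(a_t,\,-b_l)$ |
| $\zeta_{t,l}=-1$ | $(a_t,\,-b_l)$ | $(-a_t,\ b_l+\bar y_1)$ | $(a_t,\ -b_l+\Delta)$ |

Any remaining rounds use the *null input*, which has $u=w=0$ in every coordinate. The policy does not use $j^*$.

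**The policy hides $j^*$.** Fix a world $j$ and condition on the signs. Each batch mean observes $\pm a_tg(z_t)$ plus a known offset, with noise variance $\tau_t^2=\sigma^2/r_t$. This is equivalent to observing $g(z_t)$ with noise variance $\omega^2v_t$.

The variables $g(z_1),\dots,g(z_N)$ have prior covariance $\omega^2k$. By the definition of $V_t$, the posterior variance of $g(z_t)$ at the start of stage $t$ is therefore $\omega^2v_t$. Given the past,

$$
e:=a_tg(z_t)-b_j\sim\mathcal N(0,a_t^2\omega^2v_t)=\mathcal N(0,\tau_t^2).
$$

The values of $f$ in the three batches are $(e,e,e)$ if $\zeta_{t,j}=1$, and $(e,\bar y_1-e,e+\Delta)$ otherwise. By Lemma A.1, the conditional law of the batch means depends on neither $j$, the signs nor the past. The deviations from the batch means are independent Gaussian noise.

Thus the signs and the outputs have the same joint law in every world. The inputs are a fixed function of these variables, so the log has the same law in every world. Moreover, the variables $\xi_{t,i}$ obtained from Lemma A.1 are i.i.d. standard normal and independent of the signs.

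**Keeping the inputs in the domain.** Let $\xi$ be the vector of the $\xi_{t,i}$ observed so far. Given the signs, $(g,\xi)$ is jointly Gaussian in world $l$, since all offsets are linear in earlier batch means. Hence $b_l$ is the linear function of $\xi$ whose coefficients are the covariances of $a_tg(z_t)$ with the entries from earlier stages.

Bessel's inequality bounds the Euclidean norm of these coefficients by $\omega$. Therefore $|b_l|\le\omega\|\xi\|$, simultaneously for all $l$ and all signs. Since $\tau_t\le\omega$, we also have $|\bar y_1|,|\Delta|\le\sqrt2\,\omega\|\xi\|$ at the times they are used. As long as $\|\xi\|^2\le12N$,

$$
\tfrac B2|w|\le3\omega\sqrt{12N}\le\tfrac B2 .
$$

Modify the policy so that it switches permanently to the null input once $\|\xi\|^2>12N$. All inputs now lie in $\mathcal X$. The switch is determined by the outputs, and later outputs are pure noise, so the policy still hides $j^*$. It switches with probability at most $\mathbb P(\chi^2_{3N}>12N)\le e^{-N}$.

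**Separation.** Fix $l\ne j$. Let $E$ be the smallest squared error with which an arbitrary function of $x_l$ fits $f$ on one log.

Suppose that $\zeta_{t,j}=-1$ and $\zeta_{t,l}=1$. Batches 1 and 3 then have the same $x_l$, while their values of $f$ differ by $\Delta$. They contribute at least $r_t\Delta^2/2=\sigma^2\xi_{t,2}^2/3$ to the error. Unless the policy switches,

$$
E\ge\frac{\sigma^2}3\sum_{t\le N}\mathbb 1\{\zeta_{t,j}=-1,\ \zeta_{t,l}=1\}\,\xi_{t,2}^2 .
$$

Since $\mathbb Ee^{-3\xi_{t,2}^2/2}=1/2$ and $N\ge21$,

$$
\mathbb E\,e^{-9E/(2\sigma^2)}\le(7/8)^N+e^{-N}\le e^{-N/10}.
$$

The tasks are independent and $\rho(\{l\})\ge m^{-1}\sum_sE_s$. Markov's inequality gives

$$
\mathbb P\big(\rho(\{l\})<\sigma^2N/90\big)\le e^{-mN/20}.
$$

A union bound over the $p-1$ values of $l$ and the failure of (2) completes the proof. ∎

### A.3 Proof of Theorem 4.2(b)

Put $\alpha=\nu+d/2$. We use two standard properties of Matérn kernels (Wendland, 2004, Chapters 10 and 11).

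- The RKHS norm of the restriction of $F\in H^\alpha(\mathbb R^d)$ to the cube is at most $C\|F\|_{H^\alpha}$.
- Let $\Pi_i$ be the orthogonal projection onto the span of the kernel sections at the grid of mesh $2^{-i}$. Then $\sup_x\|(I-\Pi_i)k_0(\cdot,x)\|^2\le C2^{-2\nu i}$.

**Bounding $\Gamma$.** The projections $\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$, split $k_0$ into kernels of rank at most $C2^{di}$ and diagonal at most $C2^{-2\nu i}$. Subadditivity and Jensen's inequality give, for $\lambda\le n$,

$$
\gamma_n(k_0;\lambda)\le\sum_{i\ge0}C2^{di}\log\Big(1+\frac{Cn}{\lambda}2^{-(2\nu+d)i}\Big)\le C'(n/\lambda)^{d/(2\nu+d)} .
$$

Taking $\lambda=n^{d/(2\nu+2d)}$ yields $\Gamma\le Cn^{d/(2\nu+2d)}$.

**The tasks.** Divide the cube into $N=q^d$ cells, where $q=\lfloor c_0n^{1/(2\alpha+d)}\rfloor$ and $c_0$ is a small constant. For large $n$, we have $N\asymp n^{d/(2\nu+2d)}$, and hence $N\ge c\Gamma$. Let $r=\lfloor n/(3N)\rfloor$ and $\tau^2=\sigma^2/r\le6\sigma^2N/n$.

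Fix smooth functions $\psi_1,\psi_2$, compactly supported in $(0,1)^d$, such that $(\psi_1,\psi_2)$ takes every value in $\{-1,1\}\times[-1,1]$. For example, let $\psi_1$ equal $1$ and $-1$ on two disjoint boxes, and let $\psi_2$ be affine with range $[-1,1]$ on each box.

For independent standard normal $\theta_z$, let $P_j$ be the law of $f(x)=F(x_j)$, where

$$
F(x)=\tau\sum_{z\in\{0,\dots,q-1\}^d}\big[\theta_z\psi_1(qx-z)+\psi_2(qx-z)\big].
$$

The summands have disjoint supports. For $\ell=0$ and $\ell=\lceil\alpha\rceil$, scaling therefore gives

$$
\|F\|_{H^\ell}^2\le C\tau^2q^{2\ell}\cdot\frac1N\sum_z(1+\theta_z^2).
$$

Hölder's inequality in the Fourier domain extends this to $\ell=\alpha$. Also $\tau^2q^{2\alpha}\le6\sigma^2c_0^{2\alpha+d}$. With probability at least $1-e^{-mN/2}$, the average of $\theta_z^2$ over all cells and tasks is at most four. For small enough $c_0$, (2) then holds.

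**The policy.** For each $(u,w)\in\{-1,1\}\times[-1,1]$, cell $z$ contains a known point at which $F=\tau(u\theta_z+w)$. Run one stage of three batches of size $r$ in each cell, again with independent signs $\zeta_{z,l}$.

A coordinate with sign $+1$ uses $(u,w)=(1,0)$ throughout. A coordinate with sign $-1$ uses $(1,0)$, then $(-1,\bar y_1/\tau)$, then $(1,\Delta/\tau)$. As soon as $|\bar y_1|>\tau$ or $|\Delta|>\tau$, all coordinates finish the stage at the origin, where $F=0$. Leftover rounds also use the origin.

The stages are independent, and Lemma A.1 applies to each with $e=\tau\theta_z$. The decision to abandon a stage depends only on its outputs. Hence the policy hides $j^*$.

**Separation.** As in Appendix A.2, in world $j$ any function of $x_l$ has squared error at least

$$
\frac{\sigma^2}2(\Delta/\tau)^2\;\mathbb 1\{\zeta_{z,j}=-1,\ \zeta_{z,l}=1,\ |\bar y_1|\le\tau,\ |\Delta|\le\tau\}
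$$

in stage $z$. These $mN$ variables are i.i.d. and lie in $[0,\sigma^2/2]$. Their mean is a positive absolute constant times $\sigma^2$. By Hoeffding's inequality, $\rho(\{l\})\ge c\sigma^2N$ except with probability $e^{-cmN}$. A union bound finishes the proof. ∎

### A.4 Proof of Corollary 4.3

Theorem 4.1, with $\pi_J=1/p$ and $\delta=1/4$, gives

$$
\rho^*\le8\sigma^2\Gamma+16\sigma^2\log(4p)/m=O(\sigma^2\Gamma).
$$

For the lower bound, draw $j^*$ uniformly in Theorem 4.2. Every estimator errs with probability at least $1-1/p\ge1/2$. For large $C'$, we have $pe^{-cm\Gamma}<1/4$. So, with probability greater than $1/4$, the estimator errs while both (2) and $c\sigma^2\Gamma$-separation hold. Conditioning on $j^*$ and the tasks gives a fixed instance with the same property.

For Matérn kernels, Appendix A.3 bounds $\Gamma$ from above and the separation from below by constant multiples of $n^{d/(2\nu+2d)}$. ∎

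### A.5 Proof of Proposition 4.4

The feature vector of a coordinate $(z,u,w)$ is $(u\mathbf e_z,w)/\sqrt2$. In world $j$, let $f(x)=u_j\theta_{z_j}+\sqrt K\,w_j$, with $\theta$ uniform on $[-1,1]^K$. Its squared norm is $2\|\theta\|^2+2K\in[2K,4K]$.

For each $z$, the policy spends three rounds with $z_1=z_2=z$. It uses $u_1=1,1,1$ and $u_2=1,-1,1$. It sets $w_l=-u_l\mu_l/\sqrt K$, where $\mu_l\in[-1,1]$ is the current posterior mean of $\theta_z$ in world $l$.

**Hiding.** We claim that in world $l$ the posterior of $\theta_z-\mu_l$ is uniform on $[-h,h]$, where $h$ is the same function of past outputs in both worlds. This holds initially with $h=1$.

Given the claim, $e=u_l(\theta_z-\mu_l)$ is uniform on $[-h,h]$, so $y=e+\varepsilon$ has the same conditional law in both worlds. After observing $y$, the variable $e$ is uniform on $[-h,h]\cap[y-1,y+1]$. The half-length and the midpoint $\xi$ of this interval do not depend on $l$, and $\mu_l$ increases by $u_l\xi$. This proves the claim by induction, and with it the equality of laws.

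**Conditioning.** Let $\xi_1,\xi_2$ be the first two midpoints for a given $z$. They are bounded martingale differences with positive variances. In the third round,

$$
(w_1,w_2)=-\delta_z/\sqrt K,\qquad\delta_z=(\xi_1+\xi_2,\ \xi_1-\xi_2).
$$

The $\delta_z$ are i.i.d., and $\mathbb E\delta_z\delta_z^\top$ has the positive eigenvalues $2\mathbb E\xi_1^2$ and $2\mathbb E\xi_2^2$. Applying Hoeffding's inequality entrywise gives $K^{-1}\sum_z\delta_z\delta_z^\top\succeq cI$ with probability at least $1-Ce^{-cK}$.

Take $\alpha_1,\alpha_2\in\mathbb R^K$ and $b\in\mathbb R^2$. The function $\sum_l(u_l\alpha_{l,z}+b_lw_l)$ takes the following values in the three rounds for $z$:

$$
\alpha_{1,z}+\alpha_{2,z},\qquad
\alpha_{1,z}-\alpha_{2,z}+b^\top w^{(z)},\qquad
\alpha_{1,z}+\alpha_{2,z}-b^\top\delta_z/\sqrt K .
$$

Here $w^{(z)}$ is the value of $(w_1,w_2)$ in the second round, and $\|w^{(z)}\|^2\le2/K$. Let $Q$ be the sum of the squares of all $3K$ values.

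Subtracting the first value from the third gives $c\|b\|^2\le2Q$. The first value gives $\|\alpha_1+\alpha_2\|^2\le Q$. The second gives $\|\alpha_1-\alpha_2\|^2\le2Q+4\|b\|^2$. Together,

$$
Q\ge c'\big(\|\alpha_1\|^2+\|\alpha_2\|^2+\|b\|^2\big).
$$

The reverse inequality, with another absolute constant, follows directly from the three values. Since $Q/2$ is the quadratic form of $\sum_i\phi(x_i)\phi(x_i)^\top$, the proof is complete. ∎

### A.6 Proof of Proposition 4.5

**Hiding.** Take a log with positive probability in world $j$. The rewards of each arm of coordinate $j$ lie either in $\{0,2\}$ or in $\{0,-2\}$. Such a multiset of rewards is determined by its size and its sum.

We claim that, at every time, all coordinates have the same collection of $K$ reward multisets, up to relabelling the arms. This holds initially. If it holds before a round, the index and the fewest-pulls rule select the same size and sum in every coordinate, and hence the same multiset. The same reward is then added to it.

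In world $l$, the probability of the log is a product of two factors. The first comes from tie-breaking and does not depend on $l$. The second is the product, over the arms of coordinate $l$, of the marginal probabilities of their reward sequences. It depends only on the collection of multisets. The log therefore has the same probability in every world.

**Separation.** The first $K$ rounds pull every arm once. Since $\sqrt\beta-2>\sqrt{\beta/2}+2$, the next $K$ rounds pull every arm once more, in decreasing order of first reward.

Let $S\subseteq[K]$ be the set of first-pass rounds with reward zero, so that $\mathbb E|S|=K/2$. Given the first pass, the values $\vartheta_t=f(x_t)$ for $t\in S$ are independent uniform signs.

Coordinate $l$ revisits the arm of round $t\in S$ at some time $T_l(t)$. The maps $T_l$ are independent uniform bijections onto a common block of rounds, and they are independent of $\vartheta$. In world $j$, for $l\ne j$, put $\pi=T_j^{-1}\circ T_l$. This is a uniform permutation of $S$.

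Rounds $t$ and $T_l(t)$ have the same $x_l$, and their values of $f$ are $\vartheta_t$ and $\vartheta_{\pi(t)}$. Any function of $x_l$ thus has squared error at least

$$
E=\tfrac12\sum_{t\in S}(\vartheta_t-\vartheta_{\pi(t)})^2\in[0,2K].
$$

Each point not fixed by $\pi$ contributes one in expectation, so $\mathbb EE\ge K/2-1\ge3K/8$. Hoeffding's inequality gives $\mathbb P(m^{-1}\sum_sE_s<K/4)\le e^{-m/128}$. Take a union bound over $l$. ∎

### A.7 Proof of Theorem 4.6

After $t$ rounds, let $\Delta_t$ and $D_t$ be the differences between the two posterior means and the two posterior covariances. Thus $\Delta_0=0$ and $D_0=D:=\Sigma_1-\Sigma_0$. Let $W_t$ be the span of the first $t$ inputs.

The logs have the same law if and only if the predictive distributions agree almost surely in every round. Equivalently, each input $x=x_{t+1}$ must almost surely be *admissible*:

$$
x^\top\Delta_t=0,\qquad x^\top D_tx=0 .
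$$

For admissible $x$, let $v$ be the common predictive variance, and let $a$ be the average of the two posterior covariance matrices applied to $x$. The Gaussian update formulas give

$$
\Delta_{t+1}=\Delta_t+\xi D_tx,\qquad
D_{t+1}=\Big(I-\frac{ax^\top}v\Big)D_t\Big(I-\frac{xa^\top}v\Big), \tag{3}
$$

where $\xi$ is conditionally $\mathcal N(0,1/v)$. Since $\det(I-xa^\top/v)=\sigma^2/v>0$, Sylvester's law of inertia shows that $D_t$ has the same numbers of positive and negative eigenvalues as $D$.

**Sufficiency.** Suppose that $D$ has at least two eigenvalues of each sign. Then the quadratic form of $D_t$ takes both signs on every hyperplane.

The zeros of an indefinite quadratic form span its domain. Indeed, any vector with positive value lies in a plane on which the form is indefinite, and that plane is spanned by two zeros. Such vectors form a nonempty open set. Hence the admissible inputs span $\Delta_t^\perp$.

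We can therefore enlarge $W_t$ by an admissible unit vector in each of the first $d-1$ rounds. We can do so once more unless $W_t=\Delta_t^\perp$.

In that remaining case, the admissible inputs span the hyperplane $W_t$, on which the form of $D_t$ does not vanish. So some admissible $x\in W_t$ has $D_tx\notin W_t^\perp$. Play it. By (3), $\Delta_{t+1}\notin W_t^\perp$ almost surely, and the next input can leave $W_t$.

This takes at most $d+1$ rounds, and an unused round can play $x=0$. All choices are from semialgebraic sets and can be made measurably.

**Necessity.** Suppose that $D$ has at most one positive or at most one negative eigenvalue. Call a subspace $W$ *null* if $x^\top Dx'=0$ for all $x,x'\in W$. Modulo $\ker D$, a null subspace meets every definite subspace trivially. Hence $\dim(DW)\le1$ for every null $W$.

Assume that all inputs are admissible. We show by induction that, almost surely, $W_t$ is null and $\Delta_t$ spans $DW_t$. This holds at $t=0$.

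Let $X$ have the first $t$ inputs as rows, and let $x=x_{t+1}$. Since $x^\top\Delta_t=0$ and $\Delta_t$ spans $DW_t$, we have $X\Sigma_0x=X\Sigma_1x$. Since $W_t$ is null, $X\Sigma_0X^\top=X\Sigma_1X^\top$. The two predictive variances therefore differ by exactly $x^\top Dx$, which must vanish. Thus $W_{t+1}$ is null.

The two Gram matrices on the first $t+1$ inputs now agree, so the posterior mean formula gives $\Delta_{t+1}\in DW_{t+1}$. There are two cases.

- If $\Delta_t\ne0$, then $\Delta_{t+1}\ne0$ almost surely by (3). It spans $DW_{t+1}$, which has dimension at most one.
- If $\Delta_t=0$, then $DW_t=\{0\}$ and so $D_t=D$. Hence $\Delta_{t+1}=\xi Dx$ almost surely spans $DW_{t+1}$.

This completes the induction. Since $D\ne0$, the space $\mathbb R^d$ is not null, so the inputs cannot span it. ∎

## B. Proof of Statements in Section 5

### B.1 Proof of Corollary 5.1

The meta-data is independent of $j^*$, so $\mathbb P(j^*\in\hat J)=\mathbb E|\hat J|/p$. This proves the first claim.

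For the second, every task from $P_{j^*}$ has $f(x^{(l)})=\frac B2\mathbb 1\{l=j^*\}$. Couple the algorithm with a run that uses the same meta-data, random numbers and noise, but has zero mean rewards. The actions of that run are independent of $j^*$. They avoid $x^{(j^*)}$ with probability at least $1-T/p\ge1/2$. On this event the two runs coincide, and the regret is $BT/2$. ∎

### B.2 Proof of Theorem 5.2

Set

$$
v=n^2R(F^2+\sigma^2)^2,\qquad L=\log\frac{2M}\delta,\qquad\eta=\sqrt{\frac{2vL}m},\qquad\lambda=\frac\eta{B^2},\qquad\alpha=\frac\eta v .
$$

Let $A_{s,J}=\mathbf K_{s,J}(\mathbf K_{s,J}+\lambda I)^{-1}$ and $Z_s(J)=n^2(A_{s,J})_{I_s,I_s'}Y_sY_s'$. With Catoni's function $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, choose $\hat J$ to maximize

$$
S(J)=\frac1{\alpha m}\sum_s\psi(\alpha Z_s(J)).
$$

Condition on the logs, and let $\mathbf f_s$ be the vector of values of $f_s$ on its logged inputs. The $Z_s(J)$ are independent across tasks, with

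$$
\mathbb EZ_s(J)=\mathbf f_s^\top A_{s,J}\mathbf f_s,\qquad
\mathbb EZ_s(J)^2\le n^2\|A_{s,J}\|_F^2(F^2+\sigma^2)^2\le v .
$$

We have $e^{\pm\psi(t)}\le1\pm t+t^2/2$. Markov's inequality and a union bound therefore give, with probability at least $1-\delta$ and for all $J$,

$$
\Big|S(J)-\frac1m\sum_s\mathbf f_s^\top A_{s,J}\mathbf f_s\Big|\le\frac{\alpha v}2+\frac L{\alpha m}=\eta .
$$

By the ridge regression identity,

$$
Q(J):=\frac1m\sum_s\mathbf f_s^\top(I-A_{s,J})\mathbf f_s
=\frac1m\sum_s\min_{g\in\mathcal H_J}\big\{\|f_s-g\|_s^2+\lambda\|g\|_J^2\big\}.
$$

Hence $Q(\hat J)\le Q(J^*)+2\eta\le\lambda B^2+2\eta=3\eta$. The minimizers for $\hat J$ have average squared norm at most $3\eta/\lambda=3B^2$, so they are feasible in the definition of $\rho(\hat J)$. Their average squared error is at most $3\eta$, which is the stated bound. ∎

### B.3 Proof of Corollary 5.3

On the event of Theorem 4.1 or 5.2, separation forces $\hat J\supseteq J^*$. Then $k_{\hat J}-k_{J^*}$ is positive semidefinite, so $\|f\|_{\hat J}\le\|f\|_{J^*}\le B$.

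For a fixed kernel and a function of norm at most $B$, the displayed band holds for all $t$ and $x$ with probability at least $1-\delta$, under any adaptive design with conditionally $\sigma$-sub-Gaussian noise (Abbasi-Yadkori, 2012). Apply this result conditionally on the meta-data and add the two failure probabilities. If all candidates have the same size, $\hat J\supseteq J^*$ implies $\hat J=J^*$. ∎
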